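\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\mathcal D}
\allowdisplaybreaks

\title{Nonsmooth Averaging Beyond Second Order: Kinks as Valves and Walls,\\ with Application to Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the averaged dynamics of continuous, piecewise smooth periodic systems whose leading averaged term has order $r\ge3$, on the time scale $\e^{-r}$. In general the limit is not the Filippov system assembled from the averaged fields of the pieces. At a nondegenerate contact with a kink surface, a trajectory is reflected obliquely, is transmitted, or is captured and carried along the surface on a faster time scale. A kink that acts tangentially can produce a jump. Explicit integrals select the case and give each limit in closed form. For control-affine systems, a nondegenerate kink of any size can be crossed in at most one direction at order three, and in neither direction from order four on. No choice of inputs restores the Filippov limit for all piecewise smooth fields. For scalar extremum seeking we treat arbitrary Lipschitz objectives. A nondegenerate law of order $r$ can traverse an interval for all small $\e$ only if the $(r-1)$st derivative of the objective is a measure there. For laws with a positive kernel, we obtain a necessary and sufficient condition for motion at positive speed, together with the limiting travel time.
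\end{abstract}

\section{Introduction}

\subsection{Higher-order averaging with and without smoothness}
Averaging replaces a system in the canonical form
\begin{equation}\label{eq:can}
\dot x=\e f(x,t,\e),\qquad x\in\R^n,\qquad f(x,t+1,\e)=f(x,t,\e),
\end{equation}
by an autonomous one \cite{SVM}. If $f$ is smooth and its averaged terms of order less than $r$ vanish, then $x(\sigma/\e^r)$ converges to a solution of $\dot z=g(z)$, where $g$ is the term of order $r$. For control-affine systems, $g$ is a combination of Lie brackets of length $r$ \cite{KJ,Liu,PE}.

Several theories relax smoothness. Averaged functions for piecewise smooth systems are available under crossing hypotheses, mainly as a tool for finding periodic orbits \cite{LMN,LNR}. Set-valued brackets of length two were studied in \cite{RS}, and longer ones in \cite{FR,FGR}, for fields regular enough that the bracket is a locally bounded function. Abdelfattah, Eisa and Stechlinski \cite{AES} proposed a higher-order averaging theory for continuous piecewise smooth $f$. They introduced a lexicographic Lie bracket (L-Lie bracket) and used it to write the second-order averaged system as a Filippov system. Their formulas end at order two, and their estimates concern times of order $1/\e$.

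\subsection{Higher-order and nonsmooth extremum seeking}
Control-affine extremum seeking uses brackets of length two to follow the gradient of a measured objective $J$ \cite{DSEJ}. Longer brackets give access to higher derivatives of $J$. They underlie Newton-type schemes \cite{Labar} and schemes that converge exponentially to flat minima \cite{GE}. These designs are analyzed for smooth $J$, whereas the results for nonsmooth objectives in \cite{Sut,AES,Wil} concern gradient-type schemes.

\subsection{Motivation and contributions}
\textbf{Motivation 1. From order three on, the averaged field is not a function.} Across a kink, a bracket of length two has a jump. A bracket of length three therefore contains a surface measure, and longer brackets contain its derivatives. Filippov's construction discards these terms, and it is not clear what should replace it.

\medskip\noindent
\textbf{Motivation 2. Smoothness of a measured objective cannot be checked.} One would like to know exactly which Lipschitz objectives a higher-order extremum seeking law can handle.

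\medskip\noindent
\textbf{Contributions.} We answer the first question at nondegenerate points of a kink surface, in every dimension and at every order. We address the second for scalar laws, without assuming any piecewise structure.
\begin{itemize}
\item Section~\ref{sec:layer} introduces the \emph{layer field}, which describes the period map within $O(\e)$ of the kink. For two inputs it is a signed area times the difference of two L-Lie brackets.
\item Section~\ref{sec:avg} identifies the averaged dynamics: reflection, transmission, capture or impulse (Theorems~\ref{thm:refl}, \ref{thm:trans} and~\ref{thm:imp}). It shows that kinks act as one-way valves or as walls (Theorem~\ref{thm:wall}), and that no family of inputs makes the Filippov system universally valid beyond order two (Proposition~\ref{prop:noinput}).
\item Section~\ref{sec:esc} proves that motion under a law of order $r$ forces regularity of a Lipschitz objective (Theorem~\ref{thm:reg}). It then characterizes motion at positive speed and finds its limit (Theorem~\ref{thm:iff}).
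\end{itemize}

Some of the ideas are borrowed. Smoothing by dither \cite{IJJV}, hidden dynamics inside a switching layer \cite{Jef} and expansions at grazing orbits \cite{dB} are familiar in nonsmooth dynamics. Reflected equations go back to Skorokhod \cite{Sko}, and jumps computed from an auxiliary flow are standard in impulsive control \cite{BR}. Averaged-gradient descriptions of extremum seeking appear in \cite{WMFE}. The proof of Theorem~\ref{thm:reg} is a one-sided, nonlinear relative of the inverse theorems of approximation theory \cite{DL}.

\section{Preliminaries}
We write $a_+=\max(a,0)$. The parameter $\e>0$ is small, constants in $O(\cdot)$ are uniform on compact sets, and $c_0,C$ denote positive constants.

\subsection{Period maps and inputs of order $r$}
Let $\Pi_\e$ be the time-one map of \eqref{eq:can}, and let $\Delta_\e=\Pi_\e-\mathrm{id}$. Solutions move by $O(\e)$ within a period, so it suffices to follow the iterates of $\Pi_\e$. For smooth $f$, the \emph{averaged term of order $j$} is the coefficient of $\e^j$ in $\Delta_\e$.

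The control-affine systems of interest are
\begin{equation}\label{eq:aff}
\dot x=\e\sum_{i=1}^m b_i(x)u_i(t)+\e^r b_0(x),
\end{equation}
with smooth $1$-periodic $u$. Put $U(t)=\int_0^tu$.

\begin{definition}
The input $u$ has \emph{order $r$} if $\int_{0<t_1<\dots<t_j<1}u_{i_1}(t_1)\cdots u_{i_j}(t_j)\,dt=0$ for all $1\le j<r$ and all indices.
\end{definition}

By Chen's theorems \cite{Chen}, the formal series of these iterated integrals is multiplicative under concatenation of paths, is inverted by reversal, and is the exponential of a Lie series. For an input of order $r$, its part of degree $r$ is thus a Lie polynomial $P$. For smooth fields, $\Delta_\e=\e^r(b_0+P(b))+O(\e^{r+1})$. Expanding powers of $U$ into iterated integrals gives
\begin{equation}\label{eq:mom}
\int_0^1(a\cdot U)^j\,u\,dt=0\qquad(a\in\R^m,\ 0\le j\le r-2).
\end{equation}

\begin{lemma}\label{lem:sin}
For $r\ge3$, the input
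\begin{equation}\label{eq:sin}
u_1=-2\pi\sin2\pi t,\qquad u_2=\cos2\pi(r-1)t
\end{equation}
has order $r$, and $P(b)=\frac{2^{1-r}}{(r-1)!}\,\mathrm{ad}_{b_1}^{\,r-1}b_2$.
\end{lemma}
Such inputs are classical \cite{MS}. A proof is included in Appendix~\ref{app}.

\subsection{Reflected ODE systems}
Write $x=(\xi,y)\in\R\times\R^{n-1}$ and $\Sigma=\{\xi=0\}$, and split vectors accordingly as $a=(a_\perp,a_\parallel)$. Fix a side $\pm$, and let $g,R$ be locally Lipschitz with $\pm R_\perp>0$. A solution of the \emph{reflected system} is a Lipschitz curve $z$ such that, almost everywhere and for some scalar function $\lambda$,
\begin{equation}\label{eq:sk}
\dot z=g(z)+\lambda R(z),\qquad \pm z_\perp\ge0,\qquad\lambda\ge0,\qquad\lambda z_\perp=0 .
\end{equation}
While $g$ presses it against $\Sigma$, the solution slides with velocity $g-(g_\perp/R_\perp)R$.

\begin{lemma}\label{lem:uniq}
Solutions of \eqref{eq:sk} are unique and depend continuously on their initial values.
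\end{lemma}
\begin{proof}
Take the minus side and normalize $R_\perp=-1$. Skorokhod's formula for $L=\int\lambda$ reads
\[
L(\sigma)=\max_{\sigma'\le\sigma}\Big(z_\perp(0)+\int_0^{\sigma'}g_\perp(z)\Big)_+ .
\]
For two solutions it gives $\max_{[0,\sigma]}|L-\tilde L|\le|z(0)-\tilde z(0)|+C\int_0^\sigma|z-\tilde z|$. The two reflection terms differ by $\int R(z)\,d(L-\tilde L)+\int(R(z)-R(\tilde z))\,d\tilde L$. Integrate the first integral by parts and apply Gronwall's lemma.
\end{proof}

\section{Nonsmooth analysis: the layer field}\label{sec:layer}
We use local coordinates in which the kink surface is $\Sigma$, and assume the following.
\begin{itemize}
\item[\textbf{(A1)}] $f=f^-+\xi_+^q\,v$ for an integer $q\ge1$, where $f^-$ and $v$ are $C^\infty$ in $(x,t,\e)$ and $1$-periodic in $t$. We put $f^+=f^-+\xi^qv$.
\item[\textbf{(A2)}] For some $r\ge q+2$, the averaged terms of $f^\pm$ of order less than $r$ vanish on $\{\pm\xi\ge0\}$. Their terms of order $r$ are denoted by $g^\pm$.
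\end{itemize}
With $q=1$, (A1) says that $f$ is continuous, and smooth up to $\Sigma$ on each side. This is the main case, and it allows every $r\ge3$. System \eqref{eq:aff} satisfies (A1) and (A2) if $b_i=b_i^-+\xi_+^q\beta_i$ with $b_i^-,\beta_i$ smooth, and $u$ has order $r\ge q+2$.

\begin{definition}
Abbreviate $v(y,t)=v((0,y),t,0)$, and let $W(y,t)=\int_0^tf_\perp((0,y),t',0)\,dt'$. The \emph{layer field} is
\begin{equation}\label{eq:G}
G(y,s)=\int_0^1\big(s+W(y,t)\big)_+^q\,v(y,t)\,dt .
\end{equation}
The \emph{edges} of the layer are $s^-(y)=-\max_tW(y,t)$ and $s^+(y)=-\min_tW(y,t)$.
\end{definition}
The function $W$ is periodic by (A2). The functions $G$ and $s^\pm$ are locally Lipschitz.

\begin{lemma}\label{lem:layer}
Assume (A1) and (A2). Let $x=(\e s,y)$ with $s$ bounded, and put $\zeta(t)=\xi(t)/\e$ along the solution starting at $x$. Then $\zeta=s+W+O(\e)$ on $[0,1]$, and
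\begin{align}
\Delta_\e(x)&=\e^r\big(g^-(x)+O(\e)\big)+\e^{q+1}\int_0^1\zeta_+^q\,\big(v(y,t)+O(\e)\big)\,dt\label{eq:minus}\\
&=\e^r\big(g^+(x)+O(\e)\big)+(-\e)^{q+1}\int_0^1(-\zeta)_+^q\,\big(v(y,t)+O(\e)\big)\,dt.\label{eq:plus}
\end{align}
Consequently $G(y,s)=0$ unless $s^-<s<s^+$, and
\begin{equation}\label{eq:mid}
\Delta_\e(x)=\e^{q+1}\big(G(y,s)+O(\e)\big).
\end{equation}
\end{lemma}
\begin{proof}
The formula for $\zeta$ follows from $x(t)=(0,y)+O(\e)$. Let $x^-(t)$ be the solution for $f^-$ with the same initial value. Then $e=x(\cdot)-x^-(\cdot)$ satisfies
\begin{equation}\label{eq:duh}
\dot e=\e A(t)e+\e^{q+1}\zeta_+^q\,v(x(t),t,\e),\qquad A(t)=D_xf^-((0,y),t,0)+O(\e).
\end{equation}
The transition matrix of $\e A$ is $I+O(\e)$, so $e(1)$ is the integral term of \eqref{eq:minus}. The lower averaged terms of $f^-$ vanish to infinite order on $\Sigma$. Hence $x^-(1)-x=\e^rg^-(x)+O(\e^{r+1})$, also when $s>0$. This proves \eqref{eq:minus} and \eqref{eq:mid}.

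The same argument applied to $f=f^++(-1)^{q+1}(-\xi)_+^qv$ proves \eqref{eq:plus}. Clearly $G=0$ for $s\le s^-$. For $s\ge s^+$, compare \eqref{eq:plus} with \eqref{eq:mid}.
\end{proof}

Inside the layer, \eqref{eq:mid} dominates the terms $\e^rg^\pm$. Near an edge the two can balance. There it matters that the errors in \eqref{eq:minus} and \eqref{eq:plus} stand inside the integrals. We describe this balance under a further assumption.
\begin{itemize}
\item[\textbf{(A3)}] $W(y,\cdot)$ attains its maximum at a single phase $t^-(y)$ and its minimum at a single phase $t^+(y)$, and both are nondegenerate. The vectors
\[
R^-(y)=v(y,t^-(y)),\qquad R^+(y)=(-1)^{q+1}v(y,t^+(y))
\]
satisfy $R^\pm_\perp\ne0$.
\end{itemize}
This condition is open in $y$, and $R^\pm$ are smooth. We measure the depth of $x$ in the layer, seen from either side, by $d^-=\xi/\e-s^-(y)$ and $d^+=s^+(y)-\xi/\e$. Put
\[
\delta=\e^{1/(2q+1)},\qquad \D_\e^\pm=\{x:\ d^\pm\le2\delta\}.
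\]
Each fixed point with $\pm\xi>0$ lies in $\D^\pm_\e$ for small $\e$.

\begin{lemma}\label{lem:edge}
Assume (A1)--(A3). Fix a side, and suppose that $d=d^\pm\le1$. Then
\begin{equation}\label{eq:edge}
\Delta_\e(x)=\e^r\big(g^\pm(x)+O(\e)\big)+\ell\,\Big(R^\pm(y)+O\big(\sqrt{d_++\e}\,\big)\Big),
\end{equation}
where $\ell\ge0$. Moreover, $\ell=0$ if $d\le-1$, and $\ell\ge c_0\e^{q+3/2}$ if $d\ge\delta$.
\end{lemma}
\begin{proof}
Take the minus side and let $\ell=\e^{q+1}\int_0^1\zeta_+^q$. If $d\le-1$, the solution does not meet $\Sigma$ during the period. Otherwise $\zeta=d-(\max W-W)+O(\e)$, and $\max W-W$ is comparable to $|t-t^-|^2$ on $\R/\mathbb Z$. Thus $\zeta>0$ only where $|t-t^-|\le C\sqrt{d_++\e}$, and \eqref{eq:minus} gives \eqref{eq:edge}. If $d\ge\delta$, then $\zeta\ge\delta/2$ on a set of length $c_0\delta^{1/2}$, and $\delta^{q+1/2}=\e^{1/2}$. On the plus side use \eqref{eq:plus}.
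\end{proof}

For two inputs the layer field has a geometric form. The L-Lie bracket $[b_1,b_2]_{\rm L}(x;M)$ of \cite{AES} is the usual bracket with the Jacobians replaced by lexicographic derivatives along the columns of $M$. For $x\in\Sigma$ and $M=\pm I$, the first column selects a side, so $[b_1,b_2]_{\rm L}(x;\pm I)=[b_1^\pm,b_2^\pm](x)$.

\begin{proposition}\label{prop:two}
Consider \eqref{eq:aff} with $m=2$ and $q=1$. At $x=(0,y)$, put $a_i=(b_i)_\perp$ and
\[
\Omega=[b_1,b_2]_{\rm L}(x;I)-[b_1,b_2]_{\rm L}(x;-I).
\]
If $\mathrm{wind}(\eta)$ denotes the winding number of the loop $U$ about $\eta\in\R^2$, then
\[
G(y,s)=\Omega\int_{\{a\cdot\eta>-s\}}\mathrm{wind}(\eta)\,d\eta .
\]
If $a\neq0$, then $v(y,t)$ is a multiple of $\Omega$ at every critical point $t$ of $W(y,\cdot)$, with a nonzero factor when $u(t)\ne0$.
\end{proposition}
\begin{proof}
We have $W=a\cdot U$, $v=\beta_1u_1+\beta_2u_2$ and $\Omega=a_1\beta_2-a_2\beta_1$. Apply Green's formula to the form $(s+a\cdot\eta)_+(\beta_1d\eta_1+\beta_2d\eta_2)$. At a critical point of $W$, the vector $u$ is a multiple of $(-a_2,a_1)$.
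\end{proof}

\section{Nonsmooth averaging theory of order three and higher}\label{sec:avg}
We work in a compact region where the stated hypotheses hold. Invariance is meant until the solution leaves this region. Convergence is uniform on compact time intervals during which the limit stays in its interior. Solutions of \eqref{eq:can} are denoted by $x_\e$.

\subsection{The averaged dynamics}

\begin{theorem}[Reflection]\label{thm:refl}
Assume (A1)--(A3), and fix a side on which $\pm R^\pm_\perp>0$. Then $\D^\pm_\e$ is forward invariant under $\Pi_\e$. If $x_\e(0)\in\D_\e^\pm$ and $x_\e(0)\to z_0$, then $x_\e(\sigma/\e^r)$ converges to the solution of
\begin{equation}\label{eq:refl}
\dot z=g^\pm(z)+\lambda R^\pm(z_\parallel),\qquad\pm z_\perp\ge0,\quad\lambda\ge0,\quad\lambda z_\perp=0,\quad z(0)=z_0 .
\end{equation}
\end{theorem}
\begin{proof}
Take the minus side. One period changes $d^-$ by $O(\e^q)$, which is less than $\delta$. If $\delta\le d^-\le2\delta$, then by Lemma~\ref{lem:edge} the increment of $\e d^-$ is
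\[
(\Delta_\e)_\perp+O(\e|\Delta_\e|)=\ell\,(R^-_\perp+o(1))+O(\e^r).
\]
This is negative, since $\ell\ge c_0\e^{q+3/2}$ and $r\ge q+2$. Hence $\D^-_\e$ is invariant. All iterates $x^j=x_\e(j)$ therefore satisfy
\begin{equation}\label{eq:step}
x^{j+1}-x^j=\e^r\big(g^-(x^j)+o(1)\big)+\ell_j\big(R^-(y^j)+o(1)\big),
\end{equation}
uniformly in $j$. Here $\xi^j\le C\e$, $\ell_j\ge0$, and $\ell_j=0$ unless $|\xi^j|\le C\e$.

In any block of $N$ consecutive steps, sum the normal component of \eqref{eq:step} from the first to the last index with $\ell_j>0$. The left side is $O(\e)$. Thus $\sum\ell_j\le C(\e+N\e^r)$ over the block.

It follows that $z_\e(\sigma)=x^{\lfloor\sigma/\e^r\rfloor}$ and $L_\e(\sigma)=\sum_{j<\lfloor\sigma/\e^r\rfloor}\ell_j$ obey a common Lipschitz bound, up to an additive $O(\e)$. Along a subsequence they converge uniformly to Lipschitz functions $z$ and $L$. Summing \eqref{eq:step} gives $z=z_0+\int g^-(z)\,d\sigma+\int R^-\,dL$. Also $z_\perp\le0$, and $L$ is nondecreasing and locally constant where $z_\perp<0$. So $z$ solves \eqref{eq:refl}, and Lemma~\ref{lem:uniq} gives convergence of the whole family.
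\end{proof}

\begin{remark}
Since the initial values may vary with $\e$, the convergence is uniform over initial values in the invariant set $\D^\pm_\e$. The usual iteration over time intervals of fixed length \cite{MA} then shows that an asymptotically stable equilibrium of \eqref{eq:refl} is locally practically asymptotically stable for solutions starting in $\D^\pm_\e$. Such an equilibrium can lie on $\Sigma$ even when $g^+=g^-\ne0$ there.
\end{remark}

We turn to trajectories that enter the layer. In the next two theorems $x_\e(0)=z_0$ is a fixed point of $\{\xi<0\}$. We assume that the solution of $\dot z=g^-(z)$ from $z_0$ first reaches $\Sigma$ at time $\sigma_*$, at a point $(0,y_*)$ where $g^-_\perp>0$. Smooth averaging applies until the layer is reached. So $x_\e$ arrives at $d^-=-1+o(1)$ at slow time $\sigma_*+O(\e)$, within $O(\e)$ of $(0,y_*)$.

\begin{theorem}[Transmission and capture]\label{thm:trans}
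Assume (A1)--(A3) and $R^-_\perp(y_*)>0$. Let $s_*$ be the first zero of $G_\perp(y_*,\cdot)$ in $(s^-,s^+]$. In each case below there are integers $j_\e$ with $\e^rj_\e\to\sigma_*$ such that $x_\e(t)-z(\min(\e^rt,\sigma_*))\to0$ uniformly for $t\le j_\e$, and the following holds.
\begin{itemize}
\item[(i)] If $s_*=s^+$, then $R^+_\perp>0$ and $x_\e(j_\e)\in\D^+_\e$. After time $\sigma_*$, the limit is therefore the solution of \eqref{eq:refl} on the plus side that starts at $(0,y_*)$.
\item[(ii)] Suppose $s_*<s^+$ is a simple zero, meaning that $G_\perp$ is $C^1$ near $(y_*,s_*)$ and $\partial_sG_\perp<0$ there. Let $s_*(y)$ be its continuation. Then $x_\e(j_\e+\theta/\e^{q+1})\to(0,Y(\theta))$, where
\begin{equation}\label{eq:capt}
dY/d\theta=G_\parallel(Y,s_*(Y)),\qquad Y(0)=y_*,
\end{equation}
for as long as the zero remains simple.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:mid} and \eqref{eq:edge}, $G_\perp$ has the sign of $R^\pm_\perp$ just inside the edge $s^\pm$. So $s_*$ exists, and $R^+_\perp>0$ in case (i). Fix a small $d_0>0$ such that the error multiplying $\ell$ in \eqref{eq:edge} is at most $|R^\pm_\perp|/2$ for $d^\pm\le d_0$. Let $j_\e$ be the first index at which $d^+\le2\delta$ in case (i), or at which $\xi/\e\ge s_*(y)-\e^{1/2}$ in case (ii).

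We claim that each step between the arrival at the layer and $j_\e$ satisfies
\begin{equation}\label{eq:cone}
(\Delta_\e)_\perp\ge c_0\big(\e^r+\e^{1/2}|\Delta_\e|\big),
\end{equation}
provided that $y$ is near $y_*$. There are three ranges to check.
\begin{itemize}
\item For $d^-\le d_0$, both terms of \eqref{eq:edge} have a positive normal component comparable to their size.
\item For $2\delta\le d^+\le d_0$ in case (i), the term containing $\ell$ dominates, and $R^+_\perp>0$.
\item In the remaining range, $G_\perp\ge c_0$ in case (i) and $G_\perp\ge c_0\e^{1/2}$ in case (ii), so \eqref{eq:mid} applies.
\end{itemize}
The total increase of $\xi$ over these steps is $O(\e)$. By \eqref{eq:cone}, they take slow time $O(\e)$ and move the state by $O(\e^{1/2})$. In particular $y$ does stay near $y_*$. This proves the common assertion and (i).

For (ii), let $\omega=\xi/\e-s_*(y)$. By \eqref{eq:mid}, its increment is $\e^q(G_\perp+O(\e))$. This is $o(\e^{1/2})$, and its sign is opposite to that of $\omega$ when $\e^{1/2}\le|\omega|\le2\e^{1/2}$. Hence $|\omega|\le2\e^{1/2}$ from $j_\e$ on. The increments of $y$ are then $\e^{q+1}\big(G_\parallel(y,s_*(y))+O(\e^{1/2})\big)$. They form a consistent Euler scheme for the Lipschitz equation \eqref{eq:capt}.
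\end{proof}

When the field in \eqref{eq:capt} is nonzero, the captured state covers a fixed distance in slow time $O(\e^{r-q-1})$. There is then no continuous limit on the time scale $\e^{-r}$.

Assumption (A3) excludes kinks that do not act on the normal coordinate. These arise, for example, when a derivative of a nonsmooth function is estimated in a separate state.

\begin{theorem}[Impulse]\label{thm:imp}
Assume (A1) and (A2) with $r=q+2$, and suppose that $v_\perp=0$ on $\Sigma$ for all $t$ and $\e$. With all functions evaluated at $(0,y)$ and $\e=0$, define
\[
H(y,s)=g^-_\perp+\int_0^1(s+W)_+^q\Big((s+W)\,\partial_\xi v_\perp-\nabla_yW\cdot v_\parallel\Big)dt .
\]
Suppose that $dY/ds=G_\parallel(Y,s)/H(Y,s)$, $Y(-\infty)=y_*$, has a bounded solution on $\R$ along which $H>0$. Then the limit of $x_\e(\sigma/\e^r)$ jumps at $\sigma_*$ from $(0,y_*)$ to $(0,Y(+\infty))$, and leaves $\Sigma$ along $g^+$. The convergence is uniform away from $\sigma_*$, up to the next contact with $\Sigma$.
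\end{theorem}
\begin{proof}
The transition matrix of \eqref{eq:duh} from $t$ to $1$ is $I+\e\int_t^1D_xf^-+O(\e^2)$. By (A2), $\int_t^1D_xf^-=-\int_0^tD_xf^-$ on $\Sigma$. Also $v_\perp(x(t),t,\e)=\e(s+W)\partial_\xi v_\perp+O(\e^2)$. Hence $(\Delta_\e)_\perp=\e^r(H+O(\e))$. Comparison with \eqref{eq:plus} shows that $H=g^+_\perp$ for $s>s^+$.

Together with \eqref{eq:mid}, this says that the increments of $(s,y)$ are $\e^{q+1}\big((H,G_\parallel)+O(\e)\big)$. They form an Euler scheme for a Lipschitz field, whose orbit is the graph of $Y$. The layer is thus crossed in $O(\e^{-q-1})$ periods, which is slow time $O(\e)$. At the exit point $g^+_\perp=H>0$, and smooth averaging applies again.
\end{proof}

For the standard third-order input, capture does not occur, and the result takes a simple form.

\begin{corollary}\label{cor:third}
Consider \eqref{eq:aff} with $m=2$, $q=1$, $r=3$ and the input \eqref{eq:sin}. Suppose $a_1\Omega_\perp\ne0$, and orient $\xi$ so that $a_1\Omega_\perp>0$. Then trajectories arriving transversally from $\xi<0$ are transmitted. On $\xi\ge0$ the averaged system is
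\[
\dot z=b_0^++\tfrac18[b_1^+,[b_1^+,b_2^+]]+\lambda\,a_1\Omega,\qquad z_\perp\ge0,\quad\lambda\ge0,\quad\lambda z_\perp=0 .
\]
\end{corollary}
\begin{proof}
By Appendix~\ref{app}, the extrema of $W$ are unique and nondegenerate, and the signed area in Proposition~\ref{prop:two} has the sign of $a_1$ throughout $(s^-,s^+)$. Since $u$ never vanishes, (A3) holds and $R^\pm$ are positive multiples of $a_1\Omega$. Apply Theorems~\ref{thm:refl} and~\ref{thm:trans}(i).
\end{proof}

\subsection{Valves and walls}
The next theorem needs neither (A3) nor a bound on the elapsed time.

\begin{theorem}\label{thm:wall}
Assume (A1) and (A2), and suppose that $G_\perp(y_0,\cdot)\not\equiv0$. There are a neighborhood $V$ of $(0,y_0)$ and a constant $C$ such that the following holds for small $\e$.
\begin{itemize}
\item[(i)] Solutions that remain in $V$ can pass between $\{\xi<-C\e\}$ and $\{\xi>C\e\}$ in at most one direction.
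\item[(ii)] For \eqref{eq:aff} with an input of order $r\ge q+3$, they can pass in neither direction.
\end{itemize}
For \eqref{eq:aff} with an input of order $r$, the hypothesis on $G_\perp$ holds whenever $\int_0^1W^{r-1}v_\perp\,dt\ne0$ at $y_0$.
\end{theorem}
\begin{proof}
If $G_\perp(y_0,s_0)<0$, then by \eqref{eq:mid} every step from a fixed neighborhood of $(y_0,s_0)$ decreases $s$. All steps in $s$ are $O(\e^q)$, so the iterates cannot get past this neighborhood in the upward direction. A positive value of $G_\perp$ blocks the downward direction in the same way. This proves (i).

For $S\ge s^+$ we have $\int G\,ds=\frac1{q+1}\int_0^1(S+W)^{q+1}v\,dt$. If $q+1\le r-2$, this vanishes by \eqref{eq:mom}. Then $G_\perp$ takes both signs, which proves (ii).

Finally, integrating $G_\perp$ from $-\infty$ a total of $r-1-q$ times gives a positive multiple of $\int_0^1(s+W)_+^{r-1}v_\perp\,dt$. For large $s$, this integral equals $\int_0^1W^{r-1}v_\perp\,dt$ by \eqref{eq:mom}.
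\end{proof}

The hypothesis is unaffected by scaling $v$, and it does not involve $b_0$. For small $\e$, an arbitrarily weak kink therefore stops an arbitrarily strong drift.

One might hope to recover the Filippov limit by using more elaborate inputs. This cannot be done for any bracket of length at least three.

\begin{proposition}\label{prop:noinput}
Let $P\ne0$ be a homogeneous Lie polynomial of degree $r\ge3$. Let $u^\e$ be any family of locally integrable inputs. Suppose that the solutions of $dx/d\sigma=\sum b_i(x)u_i^\e(\sigma)$ converge, locally uniformly in $\sigma$, to those of $\dot z=P(b)(z)$ whenever the $b_i$ are smooth and bounded with all their derivatives. Then there are continuous piecewise smooth fields, with $P(b)$ crossing the kink surface transversally, whose solutions do not converge to the Filippov solutions locally uniformly in the initial value.
\end{proposition}
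\begin{proof}
Write $P=\sum A_iX_i$ in the free associative algebra. Suppose every $A_i$ were a Lie element. Since Lie elements are primitive, we would get $\sum(A_i\otimes X_i+X_i\otimes A_i)=0$. As $r-1\ne1$, this forces $P=0$. So some $A_i$ is not a Lie element.

Realize the $X_j$ as left-invariant fields on the free nilpotent group of step $r$. By the Poincar\'e--Birkhoff--Witt theorem, $A_i$ becomes a differential operator of exact order $p\ge2$. Choose a smooth function $h$ such that, at the identity, $h=0$, $Ph>0$, and the principal symbol of $A_i$ is nonzero at $dh$. For functions $B$ of one variable,
\[
A_i(B\circ h)=\sum_{j\le p}\alpha_j\,B^{(j)}\circ h ,
\]
with $\alpha_p\ne0$ and $Ph>0$ along a short arc $\exp(\sigma P)$, $0\le\sigma\le\sigma_0$.

Add a constant state $a$ and a state $w$. Put $b_i=X_i+(h-a)_+^{p-1}\partial_w$ and $b_j=X_j$ for $j\ne i$, cut off away from the arc. Start at the identity with $w=0$. Average $w(\sigma_0)$ over $a$, using a smooth probability density $\chi$ supported in $(0,h(\exp\sigma_0P))$.

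By linearity, this average is the value of $w(\sigma_0)$ for the smooth system in which $(h-a)_+^{p-1}$ is replaced by $B\circ h$, where $B=\chi*(\cdot)_+^{p-1}$. It therefore converges to $\int_0^{\sigma_0}\sum_{j\le p}\alpha_jB^{(j)}(h)\,d\sigma$. The average of the Filippov values is the same integral without the term $j=p$. That term is $(p-1)!\int_0^{\sigma_0}\alpha_p\,\chi(h)\,d\sigma\ne0$. So convergence to the Filippov values cannot be uniform in $a$.
\end{proof}

\subsection{Summary of the averaged systems}
Table~\ref{tab} lists the outcomes for a trajectory that arrives transversally from $\xi<0$. Under (A3), the first three rows cover every case except a nonsimple first zero inside the layer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Condition}&\textbf{Outcome}&\textbf{Averaged system}&\textbf{Theorem}\\\hline
$R^-_\perp<0$&reflection&$\dot z=g^-+\lambda R^-$&\ref{thm:refl}\\\hline
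$G_\perp>0$ on $(s^-,s^+)$&transmission&$\dot z=g^++\lambda R^+$&\ref{thm:trans}(i)\\\hline
$R^-_\perp>0$, simple first zero $s_*<s^+$&capture&$dY/d\theta=G_\parallel(Y,s_*(Y))$&\ref{thm:trans}(ii)\\\hline
$v_\perp=0$ on $\Sigma$, $r=q+2$, $H>0$&impulse&$dY/ds=G_\parallel/H$&\ref{thm:imp}\\\hline
\end{tabular}
\caption{Averaging of order $r\ge q+2$ at a kink.}\label{tab}
\end{table}

\subsection{An example with all four outcomes}
Let $\varphi$ be one of the functions $\pm\cos4\pi t$, $\cos6\pi t$ and $0$. Consider
\[
\dot\xi=\e\big(-2\pi\sin2\pi t+\xi_+\varphi(t)\big)+\e^3,\qquad\dot y=\e\,\xi_+\cos4\pi t .
\]
Both pieces are affine. Solving them gives $\Delta_\e=\e^3(1,0)+O(\e^4)$ on either side, for each choice of $\varphi$. The third-order Filippov system is thus always $\dot z=(1,0)$.

Here $W=\cos2\pi t-1$ and $R^-=(\varphi(0),1)$. With $p=s-1$, we find
\[
\int_0^1(s+W)_+\cos4\pi t\,dt=\frac{(1-p^2)_+^{3/2}}{3\pi},\qquad
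\int_0^1(s+W)_+\cos6\pi t\,dt=-\frac{p\,(1-p^2)_+^{3/2}}{3\pi}.
\]
The four limits are all different.
\begin{itemize}
\item For $\varphi=-\cos4\pi t$, the limit turns through a right angle at $\Sigma$ and slides with velocity $(0,1)$.
\item For $\varphi=\cos4\pi t$, it crosses $\Sigma$ undisturbed.
\item For $\varphi=\cos6\pi t$, it is captured at $s_*=1$. Then $y$ grows by about $\e^2/(3\pi)$ per period.
\item For $\varphi=0$, it crosses $\Sigma$, and $y$ jumps by $\int G_\parallel\,ds=1/8$.
\end{itemize}

\section{Nonsmooth higher-order extremum seeking systems}\label{sec:esc}

\subsection{Averaging for arbitrary Lipschitz objectives}
We now drop the piecewise structure. Let $J:\R\to\R$ be locally Lipschitz, and consider the scalar law
\begin{equation}\label{eq:esc}
\dot x=\e F(J(x),t),\qquad F(c,t)=\sum_{i=1}^mF_i(c)u_i(t),
\end{equation}
where the $F_i$ are smooth and $u$ has order $r\ge3$. Put $k=r-1$. For a level $c$, define
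\begin{gather*}
W_c(t)=\int_0^tF(c,t')\,dt',\qquad v_c(t)=\partial_cF(c,t),\qquad\mu_c[\phi]=\int_0^1\phi(W_c)\,v_c\,dt,\\
\kappa(c)=\frac1{k!}\int_0^1W_c^k\,v_c\,dt,\qquad K_c(\eta)=\frac1{(k-1)!}\int_0^1(W_c-\eta)_+^{k-1}\,v_c\,dt .
\end{gather*}
By \eqref{eq:mom}, $\mu_c$ annihilates polynomials of degree less than $k$. Taylor's formula gives $\mu_c[\phi]=\int K_c\,\phi^{(k)}$ whenever $\phi^{(k)}$ is a measure. The kernel is continuous in $(c,\eta)$, is supported in $[\min W_c,\max W_c]$, and has integral $\kappa(c)$.

Let $I$ be an open interval. The following assumptions refer to all $c$ in an open interval containing $J(I)$.
\begin{itemize}
\item[\textbf{(B1)}] $\kappa(c)\ne0$.
\item[\textbf{(B2)}] $K_c/\kappa(c)>0$ on $(\min W_c,\max W_c)$. The maximum and the minimum of $W_c$ are each attained at a single phase, and $v_c\neq0$ at these phases.
\end{itemize}
In the proofs we take $\kappa>0$. This can be arranged by replacing $J$ and $F(c,t)$ with $-J$ and $F(-c,t)$.

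For smooth $J$, let $g[J]$ be the averaged term of order $r$. If $p$ is a polynomial of degree less than $k$, then $g[p]=Q(p,\dots,p^{(k-1)})$ for a smooth function $Q$. We write $Q[J]=Q(J,\dots,J^{(k-1)})$. Finally, let $C_0$ be a local bound for $|F|$, and put
\[
g_\e=\e^{-r}\Delta_\e,\qquad M_\e(x)=\e^{-k}\mu_{J(x)}[J(x+\e\,\cdot)],\qquad I_\e(x)=[x-C_0\e,x+C_0\e].
\]

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree less than $k$, with coefficients in a bounded set and $p(x)=J(x)$. If $\Lambda$ is the Lipschitz constant of $J-p$ on $I_\e(x)$, then
\[
g_\e(x)=M_\e(x)+Q[p](x)+O(\e+\e^{3-r}\Lambda).
\]
\end{lemma}
\begin{proof}
Let $\tilde\Delta_\e$ belong to a second Lipschitz objective $\tilde J$ with $\tilde J(x)=J(x)+O(\e)$. Subtracting the two equations, as in \eqref{eq:duh}, gives
\begin{equation}\label{eq:comp}
\Delta_\e(x)-\tilde\Delta_\e(x)=\e\int_0^1(J-\tilde J)(x(t))\,\big(v_{J(x)}(t)+O(\e)\big)\,dt ,
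\end{equation}
where $x(t)$ solves \eqref{eq:esc} from $x$. Take $\tilde J=p$. We have $J-p=O(\e\Lambda)$ on $I_\e(x)$ and $x(t)=x+\e W_{J(x)}(t)+O(\e^2)$. So the right side equals $\e\mu_{J(x)}[(J-p)(x+\e\,\cdot)]+O(\e^3\Lambda)$. It remains to use that $\mu_c$ annihilates $p(x+\e\,\cdot)$ and that $\tilde\Delta_\e=\e^rQ[p]+O(\e^{r+1})$.
\end{proof}

For smooth $J$, choosing the Taylor polynomial of degree $k-1$ gives
\begin{equation}\label{eq:gJ}
g[J]=\kappa(J)\,J^{(k)}+Q[J].
\end{equation}
Thus (B1) says that the law depends on the highest derivative available at order $r$. If $J^{(k)}$ is a signed Radon measure, then $J^{(k-1)}$ is locally bounded, and \eqref{eq:gJ} defines a measure. Let $g_{\rm ac}$ be the density of its absolutely continuous part.

\begin{lemma}\label{lem:meas}
Assume (B1), let $J^{(k)}$ be a measure on $I$, and put $m_\e(x)=|J^{(k)}|(I_\e(x))$. Then
\begin{align}
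g_\e(x)&=M_\e(x)+Q[J](x)+O(\e+m_\e(x))\label{eq:m1}\\
&=\int\frac{K_{J(x)}((x'-x)/\e)}{\e\,\kappa(J(x))}\;g[J](dx')+O(\e+m_\e(x)).\label{eq:m2}
\end{align}
In particular, $g_\e\to g_{\rm ac}$ almost everywhere.
\end{lemma}
\begin{proof}
Use the right-continuous version of $J^{(k-1)}$ and the Taylor polynomial of degree $k-1$. Then $\Lambda=O(\e^{r-3}m_\e)$, which gives \eqref{eq:m1}. Next, $M_\e(x)=\e^{-1}\int K_{J(x)}((x'-x)/\e)\,J^{(k)}(dx')$. On $I_\e(x)$, the function $\kappa(J)$ varies by $O(\e)$, and $Q[J]$ varies by $O(\e+m_\e)$. This gives \eqref{eq:m2}. The last assertion follows from Lebesgue's differentiation theorem for measures.
\end{proof}

For $[a,b]\subset I$ with $a<b$, define the slow travel time
\[
T_\e(a,b)=\e^r\inf\{j:\ \Pi_\e^j(a)\ge b\}.
\]
Motion to the left is symmetric. The map $\Pi_\e$ is strictly increasing, so $T_\e(a,b)$ is finite exactly when $g_\e>0$ on $[a,b]$. By Gronwall's lemma, $\Delta_\e$ has Lipschitz constant $O(\e)$. Hence $\int_x^{\Pi_\e(x)}dx'/\Delta_\e(x')=1+O(\e)$, and every finite travel time satisfies
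\begin{equation}\label{eq:T}
T_\e(a,b)=(1+O(\e))\int_a^b\frac{dx}{g_\e(x)}+O(\e^r).
\end{equation}

\begin{theorem}[Motion forces regularity]\label{thm:reg}
Assume (B1). Suppose that for each $[a,b]\subset I$, the time $T_\e(a,b)$ is finite for all sufficiently small $\e$. Then $J^{(r-1)}$ is a measure on $I$, and $g[J]\ge0$. In particular, $J^{(r-3)}$ is locally Lipschitz on $I$.
\end{theorem}
\begin{proof}
All estimates are on compact subintervals of $I$, where $g_\e>0$ for small $\e$. For an integer $\alpha$, let $C^\alpha$ stand for $W^{\alpha,\infty}$. Suppose that $J\in C^\alpha_{\rm loc}(I)$ with $1\le\alpha\le k-1$. This holds for $\alpha=1$.

Lemma~\ref{lem:poly}, applied with the Taylor polynomial of degree less than $\alpha$, has $\Lambda=O(\e^{\alpha-1})$. It gives
\begin{equation}\label{eq:one}
\mu_{J(x)}[J(x+\e\,\cdot)]\ge-C\e^{\alpha+1}.
\end{equation}
Fix an irrational $\nu\in(0,1/r)$. Steps 1--3 show that if $\alpha<k-1$ and $\alpha+\nu$ is not an integer, then $\alpha$ can be raised to $\min(\alpha+\nu,k-1)$.

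\emph{Step 1: a one-sided bound on mollifications.} Subtracting the same Taylor polynomial shows that
\[
\big|(\mu_c-\mu_{c'})[J(x+\e\,\cdot)]\big|\le C|c-c'|\e^\alpha .
\]
So \eqref{eq:one} implies $\mu_{J(x)}[J(x'+\e\,\cdot)]\ge-C\rho^{\alpha+1}$ whenever $\e\le\rho$ and $|x'-x|=O(\rho)$.

For a test function $\chi\ge0$, put $J_\rho(x)=\int J(x+\rho\eta)\chi(\eta)\,d\eta$. Average the last inequality over $x'$, and expand $J_\rho$ using $J_\rho^{(k+1)}=O(\rho^{\alpha-k-1})$. This yields
\[
\kappa(J(x))\,\e^kJ_\rho^{(k)}(x)\ge-C\rho^{\alpha+1}-C\e^{k+1}\rho^{\alpha-k-1}.
\]
The choice $\e=\rho^{1+1/r}$ balances the two terms. Since $\nu<1/r$, we obtain
\begin{equation}\label{eq:side}
J_\rho^{(k)}\ge-C\rho^{\alpha+\nu-k}.
\end{equation}

\emph{Step 2: a two-sided bound one derivative lower.} Let $\chi$ be supported in $[-N,N]$. Then
\[
\frac d{d\rho}\Big[J_\rho^{(k-1)}(x\pm N\rho)\Big]=\pm\hat J_\rho^{(k)}(x\pm N\rho),
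\]
where $\hat J_\rho$ is formed with the test function $(N\pm\eta)\chi(\eta)$. That function is nonnegative, so \eqref{eq:side} applies to $\hat J_\rho$. Integrate from $\rho$ to a fixed small $\rho_0$. The plus sign gives an upper bound, and the minus sign gives a lower bound. Since $x$ is arbitrary,
\begin{equation}\label{eq:both}
\big|J_\rho^{(k-1)}\big|\le C+C\int_\rho^{\rho_0}\tau^{\alpha+\nu-k}\,d\tau .
\end{equation}
Every test function is a difference of two nonnegative ones. Hence \eqref{eq:both} holds for every $\chi$, with $C$ depending on $\chi$.

\emph{Step 3: the gain of regularity.} If $\alpha+\nu>k-1$, the right side of \eqref{eq:both} is bounded. Letting $\rho\to0$ gives $J\in W^{k-1,\infty}_{\rm loc}$.

Otherwise the right side is $O(\rho^{\alpha+\nu-k+1})$. Choose $\chi$ with integral one and vanishing moments of orders $1,\dots,k-2$. Then $\chi(\eta)-\frac12\chi(\eta/2)$ is the $(k-1)$st derivative of a test function. Applying \eqref{eq:both} to that function and to $\chi$ gives
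\[
(J_\rho-J_{2\rho})^{(j)}=O(\rho^{\alpha+\nu-j})
\]
for $j=0$ and $j=k-1$. Interpolation gives the same for intermediate $j$. Summing over dyadic $\rho$ shows that $J\in C^{\alpha+\nu}_{\rm loc}$.

The exponents $1+\nu,1+2\nu,\dots$ are never integers. After finitely many repetitions we conclude that $\phi=J^{(k-1)}$ is locally bounded.

\emph{Step 4: the last derivative.} With $\alpha=k-1$, inequality \eqref{eq:one} reads $M_\e\ge-C$. Write $W=W_{J(x)}(t)$ and $v=v_{J(x)}(t)$. Taylor's formula and \eqref{eq:mom} give
\[
M_\e(x)=\int_0^1\!\!\int_0^1\frac{(1-\theta)^{k-2}}{(k-2)!}\,\frac{\phi(x+\e\theta W)-\phi(x)}{\e}\,W^{k-1}v\,d\theta\,dt .
\]
If $w$ and $\psi$ are Lipschitz and $\psi$ has compact support, the substitution $x'=x+\e w(x)$ shows that
\[
\int\frac{\phi(x+\e w(x))-\phi(x)}{\e}\,\psi(x)\,dx\longrightarrow-\int\phi\,(w\psi)'\,dx ,
\]
with a uniform bound in terms of the Lipschitz norms. By dominated convergence in $(\theta,t)$, we get $\int M_\e\psi\to-\int\phi\,(\kappa(J)\psi)'$ for every such $\psi$.

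Taking $\psi=\psi_0/\kappa(J)$ with $\psi_0\ge0$ shows that $\phi'\ge-C$ as a distribution. So $J^{(k)}=\phi'$ is a measure, and $M_\e\to\kappa(J)J^{(k)}$ in distributions. Since $\int m_\e\,dx=O(\e)$, formula \eqref{eq:m1} gives $g_\e\to g[J]$ in distributions. Therefore $g[J]\ge0$.
\end{proof}

\begin{theorem}[The averaged motion]\label{thm:iff}
Assume (B1) and (B2), and let $\gamma>0$. For a locally Lipschitz objective $J$, the following are equivalent.
\begin{itemize}
\item[(i)] $\limsup_{\e\to0}T_\e(a,b)\le(b-a)/\gamma$ for every $[a,b]\subset I$.
\item[(ii)] $J^{(r-1)}$ is a measure on $I$, and $g[J]\ge\gamma\,dx$.
\end{itemize}
When they hold,
\[
\lim_{\e\to0}T_\e(a,b)=\int_a^b\frac{dx}{g_{\rm ac}(x)} .
\]
\end{theorem}
Thus the singular part of the bracket has no effect on the limit if it points in the direction of motion, and it obstructs the motion otherwise.

\begin{proof}
Assume (i). By Theorem~\ref{thm:reg}, $J^{(r-1)}$ is a measure and $g[J]\ge0$. Lemma~\ref{lem:meas}, formula \eqref{eq:T} and Fatou's lemma give $\int_a^bdx/g_{\rm ac}\le(b-a)/\gamma$ for all $a<b$. Hence $g_{\rm ac}\ge\gamma$ almost everywhere, and (ii) follows.

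Assume (ii). We claim that $\liminf g_\e(x_\e)\ge\gamma$ for all points $x_\e\to x_0\in I$. Granting this, $g_\e\ge\gamma/2$ on $[a,b]$ for small $\e$. Dominated convergence in \eqref{eq:T} then proves the limit formula and (i).

The kernel in \eqref{eq:m2} is a probability density, so the claim holds whenever $m_\e(x_\e)\to0$. After passing to a subsequence, the only other case is that $x_0$ is an atom of $J^{(k)}$ and $(x_0-x_\e)/\e$ converges to some $\eta_0\in\R$. The atom is positive by (ii). Put $c=J(x_0)$. If $\min W_c<\eta_0<\max W_c$, then (B2) and \eqref{eq:m2} give $g_\e(x_\e)\to+\infty$.

Suppose $\eta_0\ge\max W_c$. Remove the atom by writing $J=\tilde J+\beta(x-x_0)_+^{k-1}$ with $\beta>0$. Then $g[\tilde J]\ge\gamma\,dx$ to the left of $x_0$, and $g[\tilde J]\ge-C\,dx$ near $x_0$. The kernel at $x_\e$ gives mass $o(1)$ to $[x_0,\infty)$. Applying \eqref{eq:m2} to $\tilde J$, we obtain $\e^{-r}\tilde\Delta_\e(x_\e)\ge\gamma-o(1)$.

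In \eqref{eq:comp}, the factor $(J-\tilde J)(x(t))$ is nonnegative. It vanishes outside a shrinking neighborhood of the phase where $W_c$ is maximal. At that phase $v_c>0$, because $v_c\ne0$ there and $K_c>0$ just below $\max W_c$. Hence $\Delta_\e(x_\e)\ge\tilde\Delta_\e(x_\e)$, and the claim follows.

The case $\eta_0\le\min W_c$ is symmetric. One uses $J=\tilde J-\beta\min(x-x_0,0)^{k-1}$ and the identity $(k-1)!\,K_c(\eta)=-\int_0^1\min(W_c-\eta,0)^{k-1}v_c\,dt$, which follows from \eqref{eq:mom}.
\end{proof}

\subsection{Extremum seeking examples}
With the input \eqref{eq:sin}, consider the law
\begin{equation}\label{eq:law}
\dot x=\e\big(u_1(t)-J(x)u_2(t)\big),\qquad\text{for which}\quad g[J]=-\frac{2^{1-r}}{(r-1)!}\,J^{(r-1)} .
\end{equation}
Laws of this type are used for flat minima in \cite{GE}. Assumption (B1) holds at every level. Appendix~\ref{app} verifies (B2) at every level when $r=3$, and at levels near zero for every $r$.

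\begin{example}
Let $r=4$. For $J=x^4$, the averaged system is $\dot z=-z/2$. Now let $J=x^4+\beta(x-1)_+$ with any $\beta>0$. This objective is strictly convex and has the same minimizer. Its averaged field is unchanged away from $x=1$. Nevertheless, Theorem~\ref{thm:wall}(ii) shows that for small $\e$, a solution starting at a fixed $x>1$ remains above $1-C\e$ forever.

More generally, let $r\ge4$ and assume (B1). If a minimizer practically attracts an open interval around it, Theorem~\ref{thm:reg} shows that $J$ has no kink in that interval, except possibly at the minimizer.
\end{example}

\begin{example}
Let $r=3$, let $\mathcal C$ be the Cantor function, and put $J=-4x^2-\beta\int_0^x\mathcal C$. This objective is continuously differentiable, and $g[J]=dx+\frac\beta8\,d\mathcal C$. Almost everywhere, the averaged equation is $\dot z=1$. If $\beta\ge0$, then $T_\e(-1,2)\to3$ by Theorem~\ref{thm:iff}. If $\beta<0$, then $T_\e(-1,2)=\infty$ for arbitrarily small $\e$ by Theorem~\ref{thm:reg}.
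\end{example}

\section{Conclusion}
Beyond second order, the averaged fields of the smooth pieces do not determine the averaged motion. The missing information lies in a layer of width $O(\e)$ around the kink, and it leads to reflected or impulsive limits. For two inputs, the L-Lie bracket of \cite{AES} matters at every order, since its jump gives the direction of reflection. For scalar extremum seeking, regularity of the objective is necessary for motion at these orders.

In several dimensions, we have not treated intersections of kink surfaces or the release of a captured state at a nonsimple zero. Nor have we treated the slower motion of a captured state when the field in \eqref{eq:capt} vanishes, as it does for two inputs.

\appendix
\section{The sinusoidal inputs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sin}}
Let $\tau=2\pi t$ and $k=r-1$. Up to translation and scaling of its components, $U$ belongs to the family of loops $(\cos(\tau+\vartheta_1),\cos(k\tau+\vartheta_2))$. An iterated integral with $n_1$ letters $1$ and $n_2$ letters $2$ is a trigonometric polynomial of degree at most $n_i$ in $\vartheta_i$. It vanishes at $\vartheta=0$, where the loop retraces itself.

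Suppose that all shorter integrals vanish identically in $\vartheta$. A time shift conjugates Chen's series, so it leaves the given integral unchanged. Hence the integral contains only frequencies $(j_1,j_2)$ with $j_1+kj_2=0$. Unless $n_1\ge k$ and $n_2\ge1$, it is constant, and therefore zero.

By induction, $u$ has order $r$, and $P$ contains the second letter exactly once. So $P$ is a multiple of $\mathrm{ad}_{X_1}^kX_2$. Its coefficient is $\frac1{k!}\int_0^1U_1^ku_2\,dt=2^{-k}/k!$. \qed

\subsection{Positivity of the kernels}
Let $r=3$ and $a_1\ne0$. Then $W+a_1=a_1\cos\tau+\frac{a_2}{4\pi}\sin2\tau$. If $a_2\ne0$, the maximum lies inside the quarter period on which both terms are positive, and $W''<0$ there. So the maximum is unique and nondegenerate. The same holds for the minimum, and both statements are obvious if $a_2=0$.

The loop $U+(1,0)$ is a figure eight. Its right lobe $\mathcal O$ has winding number $1$, and the mirror image of $\mathcal O$ has winding number $-1$. Pairing mirror points shows that the signed area in Proposition~\ref{prop:two} equals
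\[
\operatorname{sgn}(a_1)\,\big|\{\eta\in\mathcal O:\ |s-a_1+a_2\eta_2|<|a_1|\eta_1\}\big| .
\]
Since $\mathcal O$ is open and connected, this set is nonempty for an open interval of values of $s$, whose endpoints are $s^\pm$. This proves the facts used in Corollary~\ref{cor:third}. Taking $a=(1,-c)$ proves (B2) for \eqref{eq:law} with $r=3$.

For general $r$ and $c=0$, we use Jacobi's formula
\[
\int_0^\pi\phi(\cos\tau)\cos k\tau\,d\tau=\frac1{(2k-1)!!}\int_0^\pi\phi^{(k)}(\cos\tau)\sin^{2k}\tau\,d\tau .
\]
It shows that $K_0(\eta)/\kappa$ is a positive multiple of $(1-(1+\eta)^2)_+^{k-1/2}$. The extrema of $W_0$ are unique and nondegenerate, and $|v_0|=1$ there. For small $c$, the sign of $K_c$ near the ends of its support is fixed by the sign of $v_c$ at the extrema. Elsewhere it is fixed by continuity. So (B2) holds for all small $c$.

\end{document}
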